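# Finite-Dimensional Lipschitz Adaptive Observers under Unmeasured Switching: No Exponential Stability and a Linear Law for the Minimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies what an adaptive observer given by an ordinary differential equation can achieve when the unknown parameters switch and the switching signal is not measured. The difficulty is that every switch leaves a zero-input response in the observer, which an invertible flow can shrink but cannot erase. We show that the responses to old switches can imitate a new parameter change exactly. Hence, however long the dwell time, no finite-dimensional observer with a continuous vector field and forward and backward unique solutions is exponentially stable. Here stability means staying exact under switching and recovering from a parameter step with an error bound proportional to the step. For linear plants with known parameter values, an exponentially stable Lipschitz state observer exists if and only if Hautus's conditions for arbitrary unknown inputs hold. We then consider asymptotic convergence under a periodic schedule disturbed by up to $\kappa$ short pulses per period. Suppose that an observable single-output plant of order $n$ has a bounded state, a periodic input and parameters in known disjoint boxes, and is identifiable on every time interval. Then the least order of a bounded, periodic, globally convergent Lipschitz parameter observer lies between $\kappa-n$ and a constant times $\kappa$. With resets, an order independent of $\kappa$ suffices.

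## I. Introduction

Adaptive observers reconstruct the state and the parameters of a system from its input and output. For constant parameters there are exponentially convergent designs for time-invariant [1] and time-varying systems [2], element-wise estimators based on dynamic regressor extension and mixing [3], and extensions to nonlinear parameterizations [4]. Such observers are usually ordinary differential equations. The zero-input responses of their filters are harmless, because they occur once and then decay.

When the parameters switch, each switch starts a new response. Liu, Zhang, Liu and Buss [5] identified these responses as the obstacle to convergence. They reset their filters at the switching instants and treated the state at these instants as an additional unknown. Their design, like the recent mode-wise observer [6], reads the switching signal. Estimators for unknown switching instants restart their filters after a detected change [7] or jump periodically [8], and observers for known switched affine models infer the active mode [9]. These constructions leave open whether resets are needed. A differential equation with dead zones, adaptive gains or many parallel models might conceivably do as well. The closest necessary conditions known to us are those of Hautus [10]. They concern arbitrary unknown inputs, and do not cover inputs that take finitely many values and change rarely.

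The contribution of this note is to answer this question for all finite-dimensional Lipschitz observers.

1. For every plant of the class considered and every dwell time, exponential stability in the sense of Definition 1 is impossible. This holds even for continuous observers with forward and backward unique solutions (Theorem 1 and Corollary 1).
2. For linear plants with known parameter values, Hautus's conditions remain necessary and sufficient for an exponentially stable Lipschitz state observer, whatever the dwell time (Theorem 2).
3. For a periodic input, a bounded periodic observer that converges globally, at any rate, despite $\kappa$ pulses per period has order at least $\kappa-n$ (Theorem 3).
4. Under Assumptions 1 and 2 below, this bound is attained up to a constant factor (Theorem 4).

The proofs of the negative results start from the classical idea of choosing a reachable set of maximal dimension [11], [12]. We replace its tangent spaces by the support of a homology class, so that no differentiability is needed. The positive result uses a chain of gated filters together with a parameter search of the kind used in [4].

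Section II formulates the problem. Section III contains the main results, Section IV gives an example, and Section V concludes. The two longer proofs are in the appendices.

## II. Problem Formulation and Preliminaries

Following [5], we study the plant
$$\dot x=Ax+Bu+\Psi(y,u)\theta^*_{\sigma(t)},\qquad y=Cx,\tag{1}$$
with $x\in\mathbb R^n$, a fixed continuous input $u$, and a known locally Lipschitz function $\Psi$ with values in $\mathbb R^{n\times m}$. The list $\boldsymbol\theta^*=(\theta_1^*,\dots,\theta_s^*)$ consists of $s\ge2$ distinct vectors. The signal $\sigma$ is piecewise constant, takes values in $\{1,\dots,s\}$, and is not measured. We write $\chi_i$ for the indicator of $\{\sigma=i\}$. There is no noise.

An *observer of order $q$* is a system
$$\dot z=F(t,z,y),\qquad z\in\mathbb R^q,\tag{2}$$
with $F$ continuous. Its estimates $\hat\theta_i$ or $\hat x$ are given by a function $H(t,z,y)$, and any dependence on $u$ is absorbed in $t$. The observer is called

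- *reversible* if, for every continuous $y$, solutions of (2) are unique forward and backward in time;
- *Lipschitz* if $F$ and $H$ are locally Lipschitz in $(z,y)$, locally uniformly in $t$;
- *periodic* if $F$ and $H$ have the period $T$ introduced below.

Lipschitz observers are reversible.

Put $\xi=(x,z)\in\mathbb R^N$, where $N=n+q$. We shall also drive (1) by a piecewise continuous signal $\vartheta(t)$ in place of $\theta^*_{\sigma(t)}$. The vector field of $\xi$ is affine in $\vartheta$. For a reversible observer, uniqueness implies continuous dependence of $\xi$ on the initial data and on $\vartheta\in L^1$. Let $\mathcal A$ be the affine hull of $\theta_1^*,\dots,\theta_s^*$.

We use two classes of switching signals.

- $\mathcal D$ consists of the signals that stay at least a time $\tau_D>0$ in a mode before switching.
- Let $\sigma_0$ be the $T$-periodic signal that spends the time $T/s$ in each of the modes $1,\dots,s$ in turn. A *pulse* overwrites a signal by a constant mode on an interval of length at most $h$. For $\kappa\ge1$, the class $\mathcal P_\kappa$ consists of the signals obtained from $\sigma_0$ by at most $\kappa$ pulses within each period. The number $h\in(0,T/(2s\kappa)]$ is fixed and may be arbitrarily small.

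**Definition 1.** The observer is *exponentially stable* on a class $\mathcal S$ at $\boldsymbol\theta^*$ if there are an initial state $\xi(0)$ and a time $t_e\ge0$ such that the following hold for every $\sigma\in\mathcal S$.

(E1) The solution exists on $[0,\infty)$, and $\hat\theta_1(t)=\theta_1^*$ for $t\ge t_e$.

(E2) For each $t_1\ge t_e$ there are $c,\lambda>0$ such that every sufficiently small step of $\theta_1^*$ to $\theta_1^*+\delta$ at time $t_1$ gives
$$\|\hat\theta_1(t)-\theta_1^*-\delta\|\le c\,e^{-\lambda\int_{t_1}^t\chi_1}\|\delta\|,\qquad t\ge t_1.\tag{3}$$

The usual exponential stability of an error system implies both properties. A zero error remains zero, and a parameter step creates an error of size $O(\|\delta\|)$. Definition 1 asks for no uniformity in $\sigma$ or $t_1$.

The following assumptions are used only where they are mentioned.

**Assumption 1.** The input is $T$-periodic. We have $\theta_i^*\in\Theta_i$, where the $\Theta_i$ are known, pairwise disjoint compact boxes with nonempty interior. A known nonempty compact set $X$ is forward invariant for (1), for all such lists and all switching signals.

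**Assumption 2.** The output is scalar and $(A,C)$ is observable. Along any solution in $X$, on any nonempty open interval without switches, the equations $\dot\eta=A\eta+\Psi(y,u)d$ and $C\eta=0$ with constant $d$ imply $d=0$.

Assumption 2 says that the components of the augmented regressor of [5] are linearly independent on every such interval.

**Definition 2.** Under Assumption 1, the observer is *convergent* on $\mathcal S$ if there is a nonempty closed set $Z\subset\mathbb R^q$ with the following property. For all $\boldsymbol\theta^*\in\prod_i\Theta_i$, $\sigma\in\mathcal S$ and $\xi(0)\in X\times Z$, the solution is bounded, remains in $X\times Z$, and satisfies $\hat\theta_i(t)\to\theta_i^*$ for all $i$.

The problem is to decide whether exponentially stable or convergent observers exist, and to find their least order.

We write $\dim$ for covering dimension, $\mathcal H^r$ for Hausdorff measure, and $\check H_r$ for Čech homology with coefficients in $\mathbb R/\mathbb Z$. On compact pairs this homology is exact, homotopy invariant, continuous under decreasing intersections, and invariant under relative homeomorphisms [13, Chs. IX–X]. The following facts hold for a nonempty compact set $K\subset\mathbb R^N$ [14, Chs. III, VII, VIII].

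- (T1) $\dim K\le N$, and $\dim K$ is the largest $r$ such that $\check H_r(K,Y)\ne0$ for some closed $Y\subset K$.
- (T2) If $K$ is a finite union of compact sets, one of them has dimension $\dim K$.
- (T3) If $\mathcal H^{r+1}(K)=0$, then $\dim K\le r$.

## III. Main Results

We first prove an invariance property of reachable sets. It yields both the obstruction to exponential stability and the lower bound on the order. We then construct an observer of matching order.

### A. An Invariance Property

Let $(K,Y)$ be a compact pair in $\mathbb R^N$ and let $\alpha\in\check H_r(K,Y)$. For an open set $U$ disjoint from $Y$, let $\alpha_U$ be the image of $\alpha$ in $\check H_r(K,K\setminus U)$. Define $\operatorname{supp}\alpha$ as the set of points $p\notin Y$ such that $\alpha_U\neq0$ for every such $U$ containing $p$. It is a relatively closed subset of $K\setminus Y$ and is preserved by homeomorphisms of pairs.

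**Lemma 1.** (a) If $\dim K\le r$ and $\alpha_U\ne0$, then $U$ meets $\operatorname{supp}\alpha$.

(b) Let $(Q,Q_0)$ be a compact pair and $\beta\in\check H_r(Q,Q_0)$. Let $G:[0,1]\times Q\to\mathbb R^N$ be continuous, with image of dimension at most $r$. Put $G_k=G(k,\cdot)$ and $\alpha^k=(G_k)_*\beta\in\check H_r(G_k(Q),G_k(Q_0))$ for $k=0,1$. Then the supports of $\alpha^0$ and $\alpha^1$ coincide outside $G([0,1]\times Q_0)$.

*Proof.* (a) Otherwise $U$ is a countable union of open sets $V$ with $\alpha_V=0$. Since $\check H_{r+1}(K,K\setminus(V\cap V'))=0$, the Mayer–Vietoris sequence shows that $\alpha_V=0$ and $\alpha_{V'}=0$ imply $\alpha_{V\cup V'}=0$. Thus $\alpha$ vanishes on all finite unions, and continuity gives $\alpha_U=0$.

(b) Let $K'$ be the image of $G$, let $K=G_k(Q)$, and let $U$ be open and disjoint from $G([0,1]\times Q_0)$. The map
$$\check H_r(K,K\setminus U)\cong\check H_r\big(K\cup(K'\setminus U),K'\setminus U\big)\to\check H_r(K',K'\setminus U)$$
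is injective, because $\check H_{r+1}(K',K\cup(K'\setminus U))=0$. By homotopy invariance, $\alpha^0_U$ and $\alpha^1_U$ have the same image. Hence they vanish together. ∎

The next lemma passes from a single extra switch to arbitrary parameter signals. Fix a switching signal $\bar\sigma$ on $[t_1,t_2]$. Let $\phi_t$ be the transition map of $\xi$ from $t_1$ to $t$ under $\bar\sigma$, and let $\phi^j_{a,b}$ be the transition map from $a$ to $b$ in mode $j$.

**Lemma 2.** Let the observer be reversible, $\alpha\in\check H_r(K,Y)$ and $h>0$. Suppose that for every mode $j$ and every $[a,b]\subset[t_1,t_2]$ with $0<b-a\le h$, the set
$$\{\phi^j_{\tau,b}(\phi_\tau(p)):\ \tau\in[a,b],\ p\in K\}\tag{4}$$
is well defined and has dimension at most $r$. Let $\xi$ be a solution on $[t_1,t_2]$ driven by an $\mathcal A$-valued $\vartheta$. If $\xi(t_1)\in\operatorname{supp}\alpha$ and $\xi(t)\notin\phi_t(Y)$ for all $t$, then $\xi(t)\in\phi_t(K)$ for all $t$.

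*Proof.* Put $M_t=\phi_t(\operatorname{supp}\alpha)$ and $Y_t=\phi_t(Y)$. The transition maps are injective. Therefore
$$\mathcal M=\{(t,p):t_1<t<t_2,\ p\in M_t\}$$
is a relatively closed subset of the open set $\mathcal O=\{(t,p):t_1<t<t_2,\ p\notin Y_t\}$.

Apply Lemma 1(b) to the homotopy in (4). It shows that $\phi^j_{a,b}(M_a)$ and $M_b$ coincide outside $Y'=\bigcup_{\tau\in[a,b]}\phi^j_{\tau,b}(Y_\tau)$. If $\zeta$ is a solution in mode $j$ on $[a,b]$ with graph in $\mathcal O$, backward uniqueness gives $\zeta(b)\notin Y'$. Hence
$$\zeta(a)\in M_a\iff\zeta(b)\in M_b .$$
So the mode-$j$ solution through a point of $\mathcal M$ stays in $\mathcal M$ for a short time in both directions. Writing $f_j$ for its vector field, both vectors $\pm(1,f_j)$ belong to the contingent cone of $\mathcal M$ at every point.

For a locally closed set, the lower limit of the contingent cones at nearby points is a convex subcone of the contingent cone [15, Thm. 6.26]. By continuity it contains $\pm(1,f_j)$. Thus $(1,\sum_j\lambda_jf_j)$ is contingent to $\mathcal M$ whenever $\sum_j\lambda_j=1$. Nagumo's theorem [16, Ch. 1] states that a continuous field contingent to a locally closed set has, from each point, a solution that stays in the set for a short time. By uniqueness, a solution driven by $\vartheta$ cannot leave $\mathcal M$ while it remains in $\mathcal O$.

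To include the endpoints, replace $\vartheta$ by $\theta^*_{\bar\sigma}$ on $[t_1,t_1+\eta]$. For small $\eta$ the modified solution avoids $Y_t$, so it lies in $M_t$ for $t<t_2$. Letting $\eta\to0$ and using compactness of $K$ completes the proof. ∎

### B. Impossibility of Exponential Stability

**Theorem 1.** Let the observer be reversible and let $\mathcal S$ be $\mathcal D$ or $\mathcal P_\kappa$. Fix an initial state from which solutions exist on $[0,\infty)$ for all signals in $\mathcal S$. Then there are $t_*$ and $\sigma\in\mathcal S$, equal after $t_*$ to $1$ in the first case and to $\sigma_0$ in the second, with the following property.

For every $\bar t>t_*$ there is $\varepsilon>0$ such that, if $\vartheta$ is $\mathcal A$-valued, equals $\theta^*_\sigma$ before $t_*$, and satisfies
$$\int_{t_*}^{\bar t}\|\vartheta-\theta^*_\sigma\|\,dt\le\varepsilon,$$
then for each $t\in[t_*,\bar t]$ there is $\sigma'\in\mathcal S$, equal to $\sigma$ after $t_*$, with
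$$\xi(t;\vartheta)=\xi(t;\theta^*_{\sigma'}).\tag{5}$$

In words, a present change of the parameters has exactly the effect of a change in the past switching.

*Proof.* Let $R(t)$ be the set of states reached at time $t$ under $\mathcal S$. It is compact, since the switching instants or pulse endpoints range over finitely many compact polytopes. Let $r=\max_t\dim R(t)$, attained at $t_0$.

For $\mathcal D$, write $R(t_0)$ as a union of compact sets according to the mode at $t_0$. By (T2), one of them has dimension $r$. Continue all its signals in the same way: keep the mode for the time $\tau_D$, and use mode $1$ from then on. Put $t_*=t_0+2\tau_D$. For $\mathcal P_\kappa$, continue all signals by $\sigma_0$ after $t_0$, and let $t_*\ge t_0$ be a multiple of $T$.

In both cases the common continuation $\bar\sigma$ acts injectively. It therefore produces at time $t_*$ a compact set $K$ of dimension $r$. By (T1) and Lemma 1(a), there are a closed set $Y\subset K$, a class $\alpha\in\check H_r(K,Y)$ and a point $p\in\operatorname{supp}\alpha$. Let $\sigma$ be one of the continued signals that reaches $p$.

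After $t_*$, one further switch or pulse is admissible at any time. A pulse across the end of a period counts once in each of the two periods. Hence every set (4), with $t_1=t_*$, lies in $R(b)$ and has dimension at most $r$. On $[t_*,\bar t]$ the point $\phi_t(p)$ keeps a positive distance from $\phi_t(Y)$. For small $\varepsilon$, so does $\xi(t;\vartheta)$. Lemma 2 gives $\xi(t;\vartheta)\in\phi_t(K)$, which is (5). ∎

**Corollary 1.** No reversible observer is exponentially stable on $\mathcal D$ or on $\mathcal P_\kappa$, for any plant (1) and any list $\boldsymbol\theta^*$.

*Proof.* Assume (E1) and (E2). Take $\sigma$ and $t_*$ from Theorem 1, and put $t_1=\max\{t_*,t_e\}$. Choose $\bar t>t_1$ so that the factor multiplying $\|\delta\|$ in (3) is less than one. Let $\delta$ be a small nonzero multiple of $\theta_2^*-\theta_1^*$. By (5) and (E1), $\hat\theta_1(\bar t)=\theta_1^*$. The error at $\bar t$ is thus $\|\delta\|$, contrary to (3). ∎

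*Remark 1.* Neither boundedness nor time invariance was assumed, so growing gains do not help. The result does not cover resets, terms that merge solutions in finite time, or delays. It also does not exclude an error bound $ce^{-\lambda t}$ whose constant is not proportional to $\|\delta\|$.

*Remark 2.* If $\sigma$ is measured, (1) has constant parameters with the regressor $[\chi_1\Psi,\dots,\chi_s\Psi]$. The observer of [2] then applies under its excitation condition and needs no reset. The obstruction comes from not measuring $\sigma$.

The same mechanism limits state estimation when the values $\theta_i^*$ are known. For a state observer, read $\hat x=x$ in (E1). In (E2), replace the parameter step by a jump $\delta$ of the plant state, and replace (3) by $\|\hat x(t)-x(t)\|\le ce^{-\lambda(t-t_1)}\|\delta\|$.

**Theorem 2.** Let $\Psi$ be constant and $\boldsymbol\theta^*$ known. Let the columns of $\Gamma$ be a basis of $\operatorname{span}\{\Psi(\theta_i^*-\theta_1^*)\}$. For any $\tau_D$, an exponentially stable Lipschitz state observer on $\mathcal D$ exists if and only if
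$$C\Gamma\quad\text{and}\quad\begin{bmatrix}\mu I-A&-\Gamma\\ C&0\end{bmatrix}\tag{6}$$
have full column rank for all $\mu\in\mathbb C$ with $\operatorname{Re}\mu\ge0$.

*Proof.* Under these conditions there is a linear observer whose error obeys a Hurwitz equation for every unknown input in the range of $\Gamma$ [10], [17]. This proves sufficiency.

For necessity, take $\sigma$ from Theorem 1 and $t_1=\max\{t_*,t_e\}$. By (5) and (E1), the identity $\hat x=x$ persists on any interval $[t_1,\bar t]$ under every additional input $\Gamma d(t)$ that is small enough in $L^1$.

Suppose that $C\Gamma d=0$ with $d\ne0$, and apply $\Gamma d$ on $[t_1,t_1+\eta]$. This changes $x(t_1+\eta)$ by $\eta\Gamma d+O(\eta^2)$, but changes $y$ on the interval only by $O(\eta^2)$. By Gronwall's inequality, $\hat x$ changes by $O(\eta^2)$. This contradicts $\hat x=x$.

Suppose next that $(x_0,d_0)\neq0$ is in the kernel of the second matrix. Then $x_0\ne0$, and we may assume $\operatorname{Re}x_0\ne0$. Put
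$$(v(t),d(t))=\eta\operatorname{Re}\big(e^{\mu(t-t_1)}(x_0,d_0)\big).$$
Let $x$ be the plant solution after the jump $\delta=v(t_1)$. Then $x-v$ is the solution with no jump and with the additional input $-\Gamma d$. The two solutions have the same output. Hence, for any fixed $\bar t$ and small $\eta$, we have $\hat x(\bar t)=x(\bar t)-v(\bar t)$. There are arbitrarily large $\bar t$, independent of $\eta$, with $\|v(\bar t)\|\ge\|\delta\|$. This contradicts (E2). ∎

### C. Lower Bound on the Order

In Theorem 1 the size of the hidden change depends on the horizon, which leaves room for asymptotic convergence. With enough pulses, a change of fixed size can be hidden forever.

**Theorem 3.** Let $u$ be $T$-periodic, let the observer be periodic and Lipschitz, and let $\kappa>n+q$. Suppose that, from some initial state, each solution with parameters $\boldsymbol\theta^*$ and $\sigma\in\mathcal P_\kappa$ is bounded. Then there are $\varepsilon>0$, multiples $0=T_0<T_1<\cdots$ of $T$ with bounded gaps, and states $\xi_0,\xi_1,\dots$ in the closure of the reachable set, with the following property.

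For every list with $\theta_i'\in\mathcal A$ and $\|\theta_i'-\theta_i^*\|\le\varepsilon$, there is a signal in $\mathcal P_\kappa$ for which the solution from $\xi_0$ satisfies
$$\xi(T_l)=\xi_l,\qquad l=0,1,2,\dots\tag{7}$$
Consequently, under Assumption 1, every periodic Lipschitz observer that is convergent on $\mathcal P_\kappa$ has order $q\ge\kappa-n$.

The proof is given in Appendix A.

*Remark 3.* A signal in $\mathcal P_\kappa$ has at most $s+2\kappa$ switches per period. It thus has average dwell time $T/(s+2\kappa)$ and chatter bound $2s+4\kappa$ in the sense of [18]. We may replace $T$ by any multiple. So a periodic Lipschitz observer that converges for all signals with chatter bound $N_0$ that activate every mode persistently has order at least $\lfloor(N_0-2s)/4\rfloor-n$, however large the average dwell time.

Analytic observers fail already under small timing errors. Let $\mathcal J$ be the class in which, in period $k$, mode $i$ is entered at any time in $kT+(i-1)T/s+[0,h]$. Mode $s$ is active before the first switch.

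**Proposition 1.** Let Assumption 1 hold and let $u,\Psi,F,H$ be real analytic. No periodic observer is convergent on $\mathcal J$ if its solutions from $X\times Z$ exist on $[0,\infty)$ under all switching signals.

*Proof.* Suppose that one is convergent, and take $\boldsymbol\theta^*$ in the interior of $\prod_i\Theta_i$. Some initial segment of whole periods has uniformly bounded continuations, by the argument in Step 1 of Appendix A. For each $\eta>0$, this segment can be extended so that all further continuations satisfy $\|\hat\theta_1-\theta_1^*\|\le\eta$. Otherwise, successive extensions would produce a nonconvergent solution. Let $\xi_*\in X\times Z$ be a limit point of the end states as $\eta\to0$. From $\xi_*$ we have $\hat\theta_1\equiv\theta_1^*$ for all $\sigma\in\mathcal J$.

For the cyclic mode sequence, $\hat\theta_1(t)$ is analytic in the switching instants and in $t$ on the convex set $0<t_1<\dots<t_k<t$. It is constant on an open subset, hence everywhere. Collapsing intervals gives $\hat\theta_1\equiv\theta_1^*$ for every switching signal. Fast switching between modes $1$ and $2$ approximates, uniformly on compact intervals, the solution under $\sigma_0$ with $\theta_1^*$ replaced by $\theta_1^*+\eta(\theta_2^*-\theta_1^*)$. For small $\eta>0$ this value lies in $\Theta_1$, yet its estimate is identically $\theta_1^*$, a contradiction. ∎

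### D. An Observer of Linear Order

We construct an estimator for one mode $i$ and run $s$ such estimators in parallel. Let $a_+=\max\{a,0\}$, and define
$$g(\tau)=\tau^n(\tau-1)(n+5-\tau)e^{-\tau},\qquad\tau\ge0.$$
This is the impulse response of a stable filter of order $n+3$ and relative degree $n+1$. It is nonpositive outside $[1,n+5]$, and
$$\int_0^\infty g\,d\tau=(3n-1)\,n!>0.\tag{8}$$
Choose an integer $L=L(n)>n+5$ such that
$$\int_1^Lg(\tau)e^\tau|p(\tau)|\,d\tau\le0\tag{9}$$
for all polynomials $p$ of degree less than $n$. For each $p\neq0$ the integral decreases to $-\infty$ as $L$ grows. Compactness of the unit sphere therefore gives a common $L$.

For $\sigma\in\mathcal P_\kappa$, pulses remove at most half of the slot of mode $i$ and cut it into at most $\kappa+1$ pieces. Every period thus contains an interval of length $\ell=T/(2s(\kappa+1))$ in mode $i$. Choose the unit of time so that $\ell=L$, and put $P=2T=4sL(\kappa+1)$.

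Let $D=d/dt$, $\Delta(\lambda)=\det(\lambda I-A)$ and $\nu(\lambda)=C\operatorname{adj}(\lambda I-A)$. A candidate parameter $\theta^c(t)\in\Theta_i$ has the residual
$$R=\Delta(D)y-\nu(D)[Bu+\Psi\theta^c]=\nu(D)[\Psi(\theta^*_\sigma-\theta^c)],\tag{10}$$
understood as a distribution. Let $\rho(b)=e^{-1/b}$ for $b>0$ and $\rho(b)=0$ otherwise. Starting from $a_1\equiv1$, define for $j=1,\dots,P$
$$(D+1)^nw_j=a_jR,\qquad b_j=g*|w_j|,\qquad a_{j+1}=\rho(b_j),\tag{11}$$
where the filters may have arbitrary initial states.

No derivative of $y$ is needed. The derivatives of $a_j$ up to order $n$ are smooth functions of the preceding filter state. By the identity
$$aD^kf=\sum_{l=0}^k(-1)^l\binom kl D^{k-l}(a^{(l)}f),\tag{12}$$
$w_j$ is the output of a proper stable filter of order $n$ with known inputs.

Inequality (9) ensures that the zero-input response in $w_j$ cannot open the gate $a_{j+1}$. In steady state, the last gate opens only if the candidate has been contradicted at $P$ closely spaced times. The candidate moves according to
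$$\dot J=-J+a_{P+1},\qquad\dot\varphi=\gamma J^2\omega,\qquad\theta^c_k=\bar\theta_k+\varrho_k\sin\varphi_k.\tag{13}$$
Here $\bar\theta$ and $\varrho$ are the center and half-widths of $\Theta_i$, the entries of $\omega\in\mathbb R^m$ are rationally independent, and $\gamma>0$. The estimate follows
$$\dot{\hat\theta}_i=\big(\psi(\tfrac12\|\theta^c-\hat\theta_i\|)-J\big)_+(\theta^c-\hat\theta_i),\tag{14}$$
where $\psi$ is Lipschitz and strictly increasing, with $\psi(0)=0$. Each angle is stored as a point of the unit circle in $\mathbb R^2$. The set $Z$ imposes these circle constraints and $J\in[0,1]$.

**Theorem 4.** Under Assumptions 1 and 2, there are $\gamma$ and $\psi$, depending only on the known data, for which (11), (13) and (14) form a periodic Lipschitz observer that is convergent on $\mathcal P_\kappa$. The least order $q_{\min}$ of such an observer therefore satisfies
$$\kappa-n\ \le\ q_{\min}\ \le\ 4s^2(2n+3)L(n)(\kappa+1)+s(3m+1).\tag{15}$$

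The proof is given in Appendix B. The theorem concerns the parameter estimates only. It is an existence result: $\psi$ is obtained by compactness, and no rate is claimed.

*Remark 4.* Standard resetting, in the spirit of [5], [7], [19], avoids both limitations under the same assumptions. Divide time into windows of length $\ell/2$ for $\mathcal P_\kappa$, or $\tau_D/3$ for $\mathcal D$. On each window, fit an initial state and a constant parameter to $y$ by least squares, resetting the filters and the Gram matrix at its start. If the residual is zero and the fitted parameter lies in $\Theta_i$, store it as $\hat\theta_i$.

By Assumption 2, a fit with zero residual is correct on every subinterval without switches. Every window without switches has zero residual. Thus $\hat\theta_i$ is exact after the first full window in mode $i$, also after a step within $\Theta_i$. The order of this estimator depends only on $n$, $m$ and $s$.

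## IV. Example

Consider (1) with $B=0$, $s=2$ and
$$A=\begin{bmatrix}-2&1\\-1&0\end{bmatrix},\qquad\Psi=\begin{bmatrix}1\\-1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$
Let $\Theta_1,\Theta_2$ be disjoint compact intervals of positive length. Since $A$ is Hurwitz, a large Lyapunov ellipsoid serves as $X$. The pair $(A,C)$ is observable. The equations in Assumption 2 give $\eta_2=-d$ and $\dot\eta_2=-d$, so $d=0$. Both assumptions hold, and by (15) the least order on $\mathcal P_\kappa$ is at least $\kappa-2$ and grows linearly in $\kappa$.

Now let the two parameter values be known. The transfer function from the parameter to $y$ is $(\lambda-1)/(\lambda+1)^2$, so (6) fails at $\mu=1$. By Theorem 2, no Lipschitz state observer is exponentially stable, whatever the dwell time.

With resets there is such an observer. The variable $v=x_1+x_2$ obeys $\dot v=v-4y$ in both modes. Run a copy $\hat v$ of this equation and put $\hat x=(y,\hat v-y)$. At the end of each window with zero residual in Remark 4, overwrite $\hat v$ using the fitted state. A zero error then remains zero. After a jump of the plant state, the error grows by at most the factor $e^{\tau_D}$ and vanishes within the time $\tau_D$.

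## V. Conclusion

When the switching signal is not measured, the zero-input responses singled out in [5] limit every finite-dimensional observer with an invertible flow. They rule out exponential stability for every dwell time. Under Assumptions 1 and 2, periodic Lipschitz observers can still estimate the parameters asymptotically, and their least order grows linearly with the number of pulses per period. Resets remove both limitations. It remains open to find the best constant in (15), to extend Theorem 3 to all reversible observers, and to quantify the size of the hidden parameter change.

## Appendix A: Proof of Theorem 3

*Step 1: Minimal invariant sets.* A *$k$-block* is one period of $\sigma_0$ with at most $k$ pulses. Some finite sequence of $\kappa$-blocks has uniformly bounded continuations. Otherwise we could extend a sequence repeatedly so that the solution exceeds $1,2,3,\dots$, giving an unbounded solution.

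Let $\Xi$ be the closure of the states visited by these continuations at multiples of $T$. It is compact, every $\kappa$-block maps it into itself, and the solutions from it stay in a fixed compact set. Since $\kappa\ge N+1$, Zorn's lemma gives
$$\Xi\supset\Omega_{N+1}\supset\Omega_N\supset\dots\supset\Omega_0,$$
where $\Omega_k$ is minimal among the nonempty compact sets mapped into themselves by all $k$-blocks.

*Step 2: A level at which one more pulse adds no dimension.* A *$k$-family of dimension $r$* assigns to each point $v$ of a convex body $Q\subset\mathbb R^r$ a concatenation $\sigma_v$ of a fixed positive number of $k$-blocks. We require that the measure of $\{\sigma_v\ne\sigma_{v'}\}$ be at most a constant times $\|v-v'\|$. From $\xi\in\Xi$, the endpoint map $E:Q\to\mathbb R^N$ of the family is Lipschitz.

Let $\operatorname{rk}_k(\xi)$ be the largest $r$ for which some $k$-family of dimension $r$ has $\mathcal H^r(E(Q))>0$. Then $0\le\operatorname{rk}_k\le\operatorname{rk}_{k+1}\le N$. Prefixing a block shows that $\operatorname{rk}_k$ cannot increase along a $k$-block.

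Call a family *regular at $\xi$* if $Q$ is the closed unit ball and some affine map $\pi:\mathbb R^N\to\mathbb R^r$ satisfies
$$\max_{v\in Q}\|\pi(E(v))-v\|<\tfrac14.\tag{16}$$
If $\mathcal H^r(E(Q))>0$, Rademacher's theorem and the area formula give an interior point at which $E$ has an injective differential. Restricting to a small ball around it and rescaling yields a regular family. Conversely, (16) and Brouwer's theorem show that $\pi(E(Q))$ contains a ball, so $\mathcal H^r(E(Q))>0$. For $r=0$, $Q$ is a point and $\partial Q$ is empty. Since (16) is an open condition on $\xi$, the function $\operatorname{rk}_k$ is lower semicontinuous.

By minimality, the states reached by $k$-blocks from any point of $\Omega_k$ are dense in $\Omega_k$. Semicontinuity and monotonicity along blocks then show that $\operatorname{rk}_k$ has a constant value $r_k$ on $\Omega_k$. The nesting gives $0\le r_0\le\dots\le r_{N+1}\le N$. Hence, for some $k\le N$,
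$$r_k=r_{k+1}=:r.\tag{17}$$

*Step 3: The states $\xi_l$.* By compactness, there are finitely many $k$-families of dimension $r$, each with a fixed map $\pi$, such that at every point of $\Omega_k$ one of them is regular. Fix a nonzero $\beta\in\check H_r(Q,\partial Q)$ and any $\xi_{-1}\in\Omega_k$.

Given $\xi_{l-1}\in\Omega_k$, choose one of these families that is regular there, and let $E_l$ be its endpoint map. Put
$$K_l=E_l(Q)\subset\Omega_k,\qquad Y_l=E_l(\partial Q),\qquad\alpha_l=(E_l)_*\beta .$$
By (T3), $\dim K_l\le r$. By (16), the straight-line homotopy joins $\pi\circ E_l$ to the inclusion, as maps from $(Q,\partial Q)$ to the pair $(\{\|v\|\le2\},\{\frac12\le\|v\|\le2\})$. The inclusion induces an isomorphism in homology. Thus $(\alpha_l)_U\ne0$ for $U=\{\|\pi\|<\frac12\}$.

Using Lemma 1(a), choose $\xi_l\in U\cap\operatorname{supp}\alpha_l$. Since $\|\pi\|>\frac34$ on $Y_l$, there is $\delta\in(0,1]$, independent of $l$, with
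$$\operatorname{dist}(\xi_l,Y_l)\ge\delta.\tag{18}$$
For $l\ge0$, let $T_{l+1}-T_l$ be the duration of the family chosen at $\xi_l$.

*Step 4: Compensation of a parameter change.* Fix $l\ge0$, and let $(\sigma_v)$ be the family chosen at $\xi_l$. For $\lambda\in[0,1]$, let $G(\lambda,v)$ be the endpoint from $\xi_l$ under $\sigma_v$ and the list $(1-\lambda)\boldsymbol\theta^*+\lambda\boldsymbol\theta'$. Then $G(0,\cdot)=E_{l+1}$. We first show that the image of $G$ has dimension at most $r$.

Fix $\bar v\in Q$, and consider Lemma 2 for $(K_l,Y_l,\alpha_l)$ with $\bar\sigma=\sigma_{\bar v}$. Carry a set (4) forward by $\sigma_{\bar v}$ to the end of the family. This is a homeomorphism onto the endpoint set of a $(k+1)$-family of dimension $r+1$ from $\xi_{l-1}$, whose additional parameter is the starting time of the pulse. By (17), that set has zero $\mathcal H^{r+1}$ measure. By (T3), the dimension hypothesis of Lemma 2 holds.

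Only finitely many families occur, and their solutions lie in a compact set. Gronwall's inequality, forward and backward, gives a constant $c_1\ge1$, independent of $l$ and $\bar v$, with two properties:

- $\operatorname{dist}(\phi_t(\xi_l),\phi_t(Y_l))\ge\delta/c_1$ throughout the family.
- The solution defining $G(\lambda,v)$ exists and stays within $c_1(\varepsilon+\|v-\bar v\|)$ of $\phi_t(\xi_l)$, provided that this number is at most one.

Fix $0<\varepsilon<\delta/c_1^2$. For $v$ near $\bar v$ and every $\lambda$, Lemma 2 places $G(\lambda,v)$ in the image of $K_l$ under $\sigma_{\bar v}$. By compactness of $Q$, the image of $G$ is covered by finitely many Lipschitz images of an $r$-ball. Its dimension is at most $r$ by (T3).

The set $G([0,1]\times\partial Q)$ lies within $c_1\varepsilon<\delta$ of $Y_{l+1}$. By (18), it does not contain $\xi_{l+1}$. Since $\xi_{l+1}\in\operatorname{supp}\alpha_{l+1}$, Lemma 1(b) gives $\xi_{l+1}=G(1,v)$ for some $v\in Q$. Concatenating these signals over $l$ proves (7).

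Finally, suppose that a convergent observer has $q<\kappa-n$. Take $\boldsymbol\theta^*$ in the interior of $\prod_i\Theta_i$ and an initial state in $X\times Z$. Then $\xi_0\in X\times Z$. Apply (7) to $\boldsymbol\theta^*$ and to a list in which $\theta_1^*$ is moved slightly toward $\theta_2^*$. The estimates agree at every $T_l$ but must have different limits, a contradiction. ∎

## Appendix B: Proof of Theorem 4

The lower bound is Theorem 3. Each of the $s$ estimators has $(2n+3)P+3m+1$ states, which gives the upper bound once convergence is proved. Put $e=\theta^c-\theta_i^*$.

*Step 1: Limit solutions.* The signals $y,u,\theta^c$ are bounded and (11) is a cascade of stable filters, so all filter states are bounded. The estimate $\hat\theta_i$ is bounded because it moves toward points of $\Theta_i$.

Let $\mathcal B$ be the set of all bounded solutions of (1), (11) and (13) on $\mathbb R$ with $x\in X$. Here we allow all lists in $\prod_i\Theta_i$, all two-sided signals of the class $\mathcal P_\kappa$, and all simultaneous time shifts of $u$ and $\sigma$. On $\mathcal B$, each filter state is a convolution over the whole past. The states are therefore bounded uniformly and independently of $\gamma$.

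By the Arzelà–Ascoli theorem, $\mathcal B$ is compact, with locally uniform convergence of the states and $L^1_{\rm loc}$ convergence of $\sigma$. Likewise, any sequence of shifts of a forward solution by times tending to infinity has a subsequence converging to an element of $\mathcal B$. Below, $c$ denotes constants independent of $\gamma$ and of the element of $\mathcal B$.

*Step 2: For small $\gamma$, $J\le c\|e\|$ on $\mathcal B$.* Put $\bar a_j=\sum_{l=0}^n|a_j^{(l)}|$. The entries of $\nu$ have degree less than $n$. By the last expression in (10) and by (12), on $[t-L,t-1]$ the signal $w_j$ is the sum of a zero-input response and a forced response bounded by
$$c\int_{t-L}^{t-1}\bar a_j\|\theta^*_\sigma-\theta^c\|\,d\tau .$$
At time $t-\tau$, the zero-input response equals $e^\tau p(\tau)$ with $\deg p<n$. Since $g\le0$ outside $[1,L]$, inequality (9) bounds $b_j(t)$ from above by a multiple of the same integral. The function $\rho$ and its derivatives are $O(b_+)$, and the first $n$ derivatives of $b_j$ are bounded. Hence
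$$\bar a_{j+1}(t)\le c\int_{t-L}^{t-1}\bar a_j\|\theta^*_\sigma-\theta^c\|\,d\tau.\tag{19}$$

Iterating (19) bounds $a_{P+1}(t)$ by a multiple of the integral of $\prod_{l=1}^P\|\theta^*_{\sigma(t_l)}-\theta^c(t_l)\|$ over all chains with $t_0=t$ and $1\le t_{l-1}-t_l\le L$. The interval $[t-P,t]$ contains a whole period, and therefore an interval of length $L$ in mode $i$. Every chain has $t_P\le t-P$, and almost every chain has a point inside that interval. The corresponding factor is $\|e(t_l)\|$, and the other factors are bounded. Thus
$$a_{P+1}(t)\le c\max_{[t-P,t]}\|e\|.\tag{20}$$

We have $J(0)=\int_0^\infty e^{-\tau}a_{P+1}(-\tau)\,d\tau$ and $\|\dot e\|\le c\gamma J^2$. Inserting (20) and changing the order of integration gives
$$J(0)\le c\|e(0)\|+c\gamma\int_0^\infty e^{-\tau}J(-\tau)^2\,d\tau .$$
Since $0\le J(-\tau)\le\min\{1,e^\tau J(0)\}$, the last integral is at most $2J(0)$. Fix $\gamma$ with $4c\gamma\le1$. Then $J(0)\le2c\|e(0)\|$, and shift invariance gives the claim.

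*Step 3: On $\mathcal B$, $J(0)=0$ implies $e(0)=0$.* If $J(0)=0$, then $a_{P+1}$ and $J$ vanish on $(-\infty,0]$. So $\theta^c$ has a constant value $\theta^\circ$ there. Shifting toward $-\infty$ yields an element of $\mathcal B$ with the same list, with $\theta^c\equiv\theta^\circ$, and with $a_{P+1}\equiv0$.

Among all elements with this list and $\theta^c\equiv\theta^\circ$, choose one with $a_{j+1}\equiv0$ for the least possible $j$. Since $a_1\equiv1$, we have $j\ge1$. Then $b_j\le0$, and as $S\to\infty$,
$$0\ge\int_0^Sb_j\,dt=\Big(\int_0^\infty g\,d\tau\Big)\int_0^S|w_j|\,dt+O(1).$$
By (8), $w_j$ is integrable on $[0,\infty)$. Shifting toward $+\infty$ yields an element with $w_j\equiv0$, and hence $a_jR=0$.

By minimality of $j$, the gate $a_j$ of this element is positive somewhere. So $R=0$ on an open interval, which we may take inside a single mode $i'$. Put $d=\theta^*_{i'}-\theta^\circ$. Any solution of $\dot\eta=A\eta+\Psi d$ satisfies $\Delta(D)C\eta=R=0$ there. By observability, we can subtract a homogeneous solution to obtain $C\eta=0$. Assumption 2 gives $\theta^\circ=\theta^*_{i'}$. The boxes are disjoint, so $i'=i$, as claimed.

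*Step 4: Choice of $\psi$.* Let $\psi_0(a)$ be the minimum of $J(0)$ over the elements of $\mathcal B$ with $\|e(0)\|\ge a$, and let it be $1$ if there are none. It is nondecreasing, and by Step 3 and compactness it is positive for $a>0$. The function
$$\psi(a)=\int_0^ae^{-\tau}\psi_0(\tau)\,d\tau$$
is Lipschitz, strictly increasing, and at most $\psi_0$. By Steps 1 and 2, every forward solution satisfies
$$\psi(\|e(t)\|)-o(1)\le J(t)\le c\|e(t)\|+o(1).\tag{21}$$

It follows that $\liminf_{t\to\infty}J=0$. This is clear if $\int_0^\infty J^2\,dt<\infty$. Otherwise $\varphi$ traverses a dense half-line on the torus. Then $\liminf\|e\|=0$, and (21) applies.

*Step 5: Convergence.* Put $d=\theta^c-\hat\theta_i$ and $\tilde\theta=\hat\theta_i-\theta_i^*=e-d$. Let $k(t)\ge0$ be the scalar gain in (14). Whenever $k>0$, (21) gives $\|e\|\le\frac12\|d\|+o(1)$, and therefore $\|\tilde\theta\|\le\frac32\|d\|+o(1)$.

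Fix $\delta>0$. For large $t$, the conditions $k>0$ and $\|\tilde\theta\|\ge\delta$ imply $\|d\|\ge\delta/2$ and $\|e\|\le\frac34\|d\|$. Hence, for all large $t$ with $\|\tilde\theta\|\ge\delta$,
$$\frac{d}{dt}\|\tilde\theta\|^2=2k\,(e^Td-\|d\|^2)\le-\frac{\delta^2}{8}k .$$
The ball $\|\tilde\theta\|\le\delta$ is thus eventually invariant.

If the solution eventually stayed outside this ball, $k$ would be integrable. Being Lipschitz in time, it would tend to zero. But along a sequence of times with $J\to0$, (21) gives $e\to0$, so that $\liminf k\ge\psi(\delta/2)>0$. This is a contradiction. As $\delta$ is arbitrary, $\hat\theta_i\to\theta_i^*$. ∎
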